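# Affine State Tracking Is Definite: A Proof by Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandoit et al. (2026) proved that an affine recurrence that tracks an automaton at every length, under bounded perturbations and with bounded hidden states, can only track a *definite* automaton. Their proof combines a duality estimate, the decay of matrix powers, a separation lemma, and a result on finite semigroups. We derive the whole theorem from one identity: small perturbations can slide a hidden state along the line joining two unperturbed runs. Sliding until the second run is reached proves definiteness, and sliding indefinitely proves the spectral half of the theorem. The same identity gives an optimal bound on the order of definiteness and covers stacks of affine layers.

## 1 Introduction

*Length independence* is the ability of a recurrent neural network (RNN) to follow an automaton on inputs of any length, within a bounded set of hidden states, while every update suffers an error of size at most $\eta$. Brandoit et al. (2026) introduced the notion to study affine recurrences, the class that contains state space models and linear attention.

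Their main result, Theorem 4.1 of their paper, has two branches. If some product of transition matrices has spectral radius at least one, the recurrence tracks nothing with length independence. Otherwise it tracks only definite automata, those in which a bounded number of recent inputs determines the state. The two branches are proved by separate arguments. The second first treats the powers of a single word and then reaches arbitrary words through the idempotents of the transition semigroup.

This raises three questions: (i) Can one elementary argument give both branches? (ii) How many past inputs can the state depend on? (iii) Does that argument survive the stacking of layers? The answers are as follows.

1. Both branches follow from one explicit perturbed trajectory (Section 3), run at two different speeds (Section 4.1).
2. If unperturbed runs on a common word stay within distance $G$, the state depends on at most $\lceil G/2\eta\rceil$ inputs, and this bound is attained (Section 4.2).
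3. For a stack, it suffices to use the same trajectory once per layer (Section 5).

Section 6 compares the two proofs, and Appendix A credits the earlier work behind ours. The proofs are in Appendix B. That of the main theorem, Appendix B.1, uses no cited result.

## 2 Formalization

This section recalls the setting of Brandoit et al. (2026), with their labels for the conditions.

**Automata.** An automaton $(Q,\Sigma,\delta)$ consists of a nonempty state set $Q$, a nonempty alphabet $\Sigma$, and a map $\delta_x:Q\to Q$ for each $x\in\Sigma$. A word $w=x_1\cdots x_L$ acts by $\delta_w=\delta_{x_L}\circ\cdots\circ\delta_{x_1}$. The automaton is *$k$-definite* if $\delta_w$ is constant whenever $|w|\ge k$, and *definite* if this holds for some $k$ (Perles et al., 1963). We never need $Q$ or $\Sigma$ to be finite.

**Recurrences.** Fix any norm on $\mathcal H=\mathbb R^d$. A recurrence $\Phi$ assigns a map $\Phi_x:\mathcal H\to\mathcal H$ to each symbol, and $\Phi_w$ is the composite along $w$. We regard a single map as a recurrence over one letter. The recurrence is *affine* if $\Phi_x(h)=A_xh+b_x$ for every $x$. Then $\Phi_w$ is affine with linear part $A_w=A_{x_L}\cdots A_{x_1}$, whose spectral radius we denote by $\rho(A_w)$.

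**Perturbations.** Fix $\eta>0$ and let $\bar B_\eta=\{e:\|e\|\le\eta\}$. An *$\eta$-trajectory* of $w$ from $h_0$ is a sequence $h_0,\dots,h_L$ with
$$\|h_t-\Phi_{x_t}(h_{t-1})\|\le\eta\qquad(1\le t\le L).$$
It is an *exact run* if all these errors vanish. The recurrence *holds* a set $U$ if $U$ is nonempty and bounded and $\Phi_x(U)+\bar B_\eta\subseteq U$ for every $x$. An $\eta$-trajectory that starts in a held set stays in it, and so in particular does an exact run.

**Realization.** Let $\iota:Q\to\mathcal H$ be an encoding and $\pi:\mathcal H\rightharpoonup Q$ a partial readout. Write $U^\star$ for the set of endpoints of all $\eta$-trajectories that start in $\iota(Q)$, including those of length zero.

**Definition 2.1 (Length-independent realization).** The triple $(\iota,\Phi,\pi)$ *realizes* the automaton *with length independence* at $\eta$ if:

- **(T1)** for all $q$ and $w$, every $\eta$-trajectory of $w$ from $\iota(q)$ ends at a point that $\pi$ decodes as $\delta_w(q)$;
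- **(T2)** $U^\star$ is bounded.

The theorem also refers to three one-step conditions on a *region*, that is, a set $U\supseteq\iota(Q)$ on which $\pi$ is defined:

- **(R1)** $\pi(\iota(q))=q$ for all $q\in Q$;
- **(R2)** $\Phi$ holds $U$;
- **(R3)** $\pi(\Phi_x(u)+e)=\delta_x(\pi(u))$ for all $x\in\Sigma$, $u\in U$ and $e\in\bar B_\eta$.

## 3 Small perturbations slide one run toward another

Affine maps preserve affine combinations. Given two exact runs $(u_t)$ and $(v_t)$ of the same word, a hidden state placed a given fraction of the way from one to the other therefore keeps that fraction. Raising the fraction by $c$ costs a perturbation of $c$ times the current gap, and later updates never undo the gain.

**Lemma 3.1 (Sliding).** *Let $\Phi$ be affine, and let $(u_t)$ and $(v_t)$ be exact runs of a word $w$ with $\|v_t-u_t\|\le D$ for all $t$. If $c\ge0$ and $cD\le\eta$, then*
$$h_t=u_t+ct\,(v_t-u_t)\tag{1}$$
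*is an $\eta$-trajectory of $w$ from $u_0$.*

## 4 Sliding confines affine recurrences to definite automata

### 4.1 One trajectory proves both branches

Two exact runs in a held set of diameter $D$ always satisfy the hypothesis of Lemma 3.1. If we slide indefinitely, $h_t$ must stay in the set although $ct$ grows, so the gap $v_t-u_t$ must vanish. This constrains the spectrum. If we instead slide at speed $c=1/|w|$, we end exactly on the second run, so the readout cannot tell the two initial states apart. This constrains the automaton.

**Theorem 4.1 (Affine realizations are definite; Brandoit et al., 2026).** *Let $\Phi$ be affine and let $\eta>0$.*

*(i) Suppose that $\rho(A_w)\ge1$ for a nonempty word $w$. Then $\Phi_w$ holds no set. Hence no region satisfies (R2), and $\Phi$ realizes no automaton with length independence.*

*(ii) Every automaton that $\Phi$ realizes with length independence is definite. For a nondefinite target, (R3) fails on every region that satisfies (R1) and (R2).*

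The original statement of (ii) assumes that $\rho(A_w)<1$ for all nonempty $w$. Our proof of (ii) uses neither this assumption nor part (i).

### 4.2 The gap between runs bounds the memory

Sliding from both runs at once halves the time they need to meet. Moreover, only the gap between the runs has to be bounded, which is weaker than (T2).

**Proposition 4.2 (Optimal order of definiteness).** *Let $\Phi$ be affine, let $|Q|\ge2$, and assume (T1). If*
$$G=\sup_{w,q,q'}\|\Phi_w(\iota(q))-\Phi_w(\iota(q'))\|$$
*is finite, then the automaton is $\lceil G/2\eta\rceil$-definite. For every $k\ge1$, some length-independent affine realization with $G/2\eta=k$ has a target that is not $(k-1)$-definite.*

Finiteness of $G$ cannot be dropped. Take $\Phi_0(h)=2h$ and $\Phi_1(h)=-2h$ on $\mathbb R$, with code $\pm1$ and $\eta=1$. Every $\eta$-trajectory from the code keeps $|h_t|\ge1$, and its sign changes exactly at the symbols $1$. The sign readout thus satisfies (T1) for parity, which is not definite.

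## 5 Stacks slide one layer at a time

Write $\mathcal H=\mathbb R^{d_1}\times\cdots\times\mathbb R^{d_s}$, and let $P_\ell$ set all layers except the $\ell$-th to zero. A recurrence is a *stack of affine layers* if
$$\Phi_x(h)^{(\ell)}=A_x^{(\ell)}\big(h^{(<\ell)}\big)\,h^{(\ell)}+b_x^{(\ell)}\big(h^{(<\ell)}\big),$$
where the coefficients are arbitrary functions of the lower layers $h^{(<\ell)}$. Once two runs agree below layer $\ell$, that layer sees the same affine maps in both, and we can slide it until it agrees as well.

**Theorem 5.1 (Runs of a stack can be merged).** *Let a stack of $s$ affine layers hold $U$. Choose $D>0$ with $\|P_\ell(v-u)\|\le D$ for all $u,v\in U$ and all $\ell$, and put $N=\lceil D/\eta\rceil$. For all $u,v\in U$ and every word $w$ with $|w|\ge sN$, some $\eta$-trajectory of $w$ from $u$ ends at $\Phi_w(v)$. Consequently:*

*(i) an automaton that a stack realizes with length independence is $sN$-definite, with $N$ computed for $U=U^\star$;*

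*(ii) any two sets held by the same stack intersect.*

This recovers the depth theorem of Brandoit et al. (2026, Theorem F.25), whose statement on held sets is (ii) over one letter. It adds a bound on the order of definiteness in terms of $s$, $D$ and $\eta$.

## 6 Discussion

For branch (i), the original proof passes to a Euclidean norm, unrolls the perturbed recurrence, and chooses extremal perturbations from the powers of the transposed matrix to bound a series (their Lemma F.9). For branch (ii), it uses the implication $\rho(A)<1\Rightarrow A^k\to0$ and a separation lemma (their Lemma F.5) to show that high powers of each word act as constants. A pigeonhole argument with idempotent powers then extends this to all long words (their Lemma F.11).

Equation (1) replaces all of these steps. It applies to an arbitrary word, so there is no passage through repeated words and no need for $Q$ to be finite. The only spectral fact left is the immediate one: if $A^t\to0$, every eigenvalue of $A$ has modulus below one.

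Like the original theorem, these results concern worst-case perturbations. They do not say that the rounding errors of a particular machine follow (1).

## Appendix A. Related work

This appendix covers the neighboring impossibility results, and then the origins of the argument.

**Limits of affine state tracking.** The model, Theorem 4.1 and its extension to stacks are due to Brandoit et al. (2026), and theirs is the only earlier proof of the full theorem that we know. Chung et al. (2026, Theorem 1) show that an affine map fixing every code point has a linear part equal to the identity on the span of their differences, so it corrects no error in those directions. That statement concerns words that return each code point to itself, and does not yield the classification of Theorem 4.1.

**Definiteness under random noise.** Definite languages also mark the limit of certain probabilistic automata (Rabin, 1963) and of analog networks whose noise has large support (Maass and Sontag, 1999). Siegelmann et al. (1999) identify weak ergodicity as the mechanism. Here the perturbation is adversarial and may be arbitrarily small, and it is affinity that brings two runs together.

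### A.1 Provenance of the sliding trajectory

**Roots.** Interpolating between orbits is a known way to build pseudo-orbits in linear dynamics. Antunes et al. (2021, Proposition 2.4) use formula (1), for a single surjective linear isometry, to prove chain transitivity. Brandoit et al. (2026, Proposition F.15) bound the horizon of isometric recurrences by pulling the final gap back through inverse matrices. Their perturbations are multiples of the current gap, so their argument is the isometric case of our bound in Proposition 4.2.

Branch (i) is a form of the classical principle that bounded responses to bounded inputs force stability (Perron, 1930; Li, 1934; see also Glück and Mironchenko, 2020). Driving a system with a multiple of one of its free solutions is a standard device in that theory.

Our extremal example adapts the shift register of Brandoit et al. (2026, Proposition F.13), and the bottom-up treatment of layers is also theirs.

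**What is new here.** We observe that the bounded region required by length independence already makes (1) an admissible trajectory for every affine recurrence and every word, with no isometry, invertibility or contraction. This one trajectory then proves both branches. The bounds of Proposition 4.2 and Theorem 5.1 are, to our knowledge, new in this generality.

## Appendix B. Proofs of theorems and lemmas

### B.1 The main theorem

**Proof of Lemma 3.1.** We have $h_0=u_0$. Since $\Phi_{x_t}$ is affine,
$$\Phi_{x_t}(h_{t-1})=u_t+c(t-1)(v_t-u_t).$$
The error at step $t$ is therefore $c(v_t-u_t)$, of norm at most $cD\le\eta$. ∎

**Proof of Theorem 4.1(i).** Suppose that $\Phi_w$ holds a set $U$. Let $D>0$ bound its diameter, put $c=\eta/D$, and fix $u\in\Phi_w(U)$. For $z\in\bar B_\eta$, both $u$ and $u+z$ lie in $U$. Their exact runs $(u_t)$ and $(v_t)$ under the single map $\Phi_w$ stay in $U$, and $v_t-u_t=A_w^tz$. By Lemma 3.1, the sequence (1) is an $\eta$-trajectory of this map, so it stays in $U$ too. Thus
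$$ct\,\|A_w^tz\|=\|h_t-u_t\|\le D\qquad\text{for all }t.$$
As $z\in\bar B_\eta$ was arbitrary, $A_w^t\to0$. If $A_wy=\lambda y$ with $0\ne y\in\mathbb C^d$, then $\lambda^ty\to0$, so $|\lambda|<1$. This contradicts $\rho(A_w)\ge1$.

A set held by $\Phi$ would be held by $\Phi_w$, because $\Phi_w(u)+e$ with $e\in\bar B_\eta$ is the endpoint of an $\eta$-trajectory from $u$ perturbed only at its last step. So (R2) fails. Since $U^\star$ is nonempty and closed under perturbed steps, it must be unbounded, and (T2) fails for every encoding. ∎

**Proof of Theorem 4.1(ii).** Assume (T1) and (T2), and let $D>0$ bound the diameter of $U^\star$. Take $q,q'\in Q$ and a word $w$ of length $L\ge D/\eta$. The exact runs $(u_t)$ and $(v_t)$ of $w$ from $\iota(q)$ and $\iota(q')$ lie in $U^\star$. Lemma 3.1 with $c=1/L$ gives an $\eta$-trajectory of $w$ from $\iota(q)$ that ends at $v_L$. Applying (T1) to this trajectory and to $(v_t)$ gives
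$$\delta_w(q)=\pi(v_L)=\delta_w(q').$$
Hence the automaton is $\lceil D/\eta\rceil$-definite.

Finally, suppose that a region $U$ satisfies (R1)–(R3). Along any $\eta$-trajectory from $\iota(q)$, induction on $t$ gives $h_t\in U$ and $\pi(h_t)=\delta_{x_1\cdots x_t}(q)$. So (T1) and (T2) hold, and the target is definite. ∎

### B.2 The order of definiteness

**Proof of Proposition 4.2.** *Upper bound.* Condition (T1) for the empty word makes $\iota$ injective, so $G>0$. Let $|w|=L\ge G/2\eta$, and let $(u_t)$ and $(v_t)$ be the exact runs of $w$ from $\iota(q)$ and $\iota(q')$. Apply Lemma 3.1 with $D=G$ and $c=1/(2L)$, once as stated and once with the runs exchanged. Both trajectories end at $(u_L+v_L)/2$, so (T1) gives $\delta_w(q)=\delta_w(q')$.

*Optimality.* Work in $\mathbb R^k$ with the maximum norm and $\eta=1/(2k)$. Let $A$ send each standard basis vector to the next one, and the last to $0$. Let $Q$ consist of $0$ and the $k$ basis vectors, with $\iota$ the inclusion. A single letter acts by $A$ on both $Q$ and $\mathbb R^k$. Then $G=1$, so $G/2\eta=k$. Since $A^{k-1}$ sends the first basis vector to the last and fixes $0$, the automaton is not $(k-1)$-definite.

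Let $\pi$ replace each coordinate by $1$ if it exceeds $1/2$ and by $0$ otherwise, whenever the result lies in $Q$. As $A$ has operator norm at most one and $A^k=0$, every $\eta$-trajectory from $q$ satisfies
$$\|h_t-A^tq\|\le\min(t,k)\,\eta\le\tfrac12 .$$
This gives (T2) and shows that the zero coordinates of $A^tq$ are read correctly. A coordinate equal to $1$ occurs only for $t<k$, when the error is strictly below $1/2$, so it is read correctly too. Hence (T1) holds. ∎

### B.3 Stacks

**Proof of Theorem 5.1.** Let $(v_t)$ be the exact run of $w$ from $v$. We build an $\eta$-trajectory $(h_t)$ from $u$ in $s$ blocks of $N$ steps, so that at the end of block $\ell$ it agrees with $(v_t)$ on layers $1,\dots,\ell$.

Suppose that the first $\ell-1$ blocks are built, and count time from their end. Then $h_0$ and $v_0$ lie in $U$ and agree below layer $\ell$. Let $(u_t)$ be the exact run from $h_0$ on the next $N$ symbols, and set
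$$h_t=\Phi_{x_t}(h_{t-1})+\tfrac1N P_\ell(v_t-u_t)\qquad(1\le t\le N).$$
Both exact runs stay in $U$, so each perturbation has norm at most $D/N\le\eta$.

The layers below $\ell$ receive no perturbation and do not read layer $\ell$ or any higher layer. They therefore coincide in $h_t$, $u_t$ and $v_t$ throughout the block. At each step, layer $\ell$ of all three sequences is thus updated by the same affine map. The computation of Lemma 3.1 gives, by induction on $t$,
$$h_t^{(\ell)}=u_t^{(\ell)}+\tfrac tN\big(v_t^{(\ell)}-u_t^{(\ell)}\big).$$
At $t=N$, layer $\ell$ agrees with that of $v_N$, which completes the block. After $s$ blocks the two hidden states coincide, and we read the rest of $w$ without perturbation.

For (i), note that under (T2) the stack holds $U^\star$. Taking $u=\iota(q)$ and $v=\iota(q')$, condition (T1) gives $\delta_w(q)=\pi(\Phi_w(v))=\delta_w(q')$ whenever $|w|\ge sN$.

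For (ii), a stack that holds $V$ and $V'$ also holds $U=V\cup V'$. Take $u\in V$, $v\in V'$ and $|w|\ge sN$. The trajectory above stays in $V$ and ends at $\Phi_w(v)\in V'$, so the two sets intersect. ∎
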